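# Steering Strength at Every Layer of a Deep Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation steering is usually applied in the middle of a language model, but the known laws for its strength concern the last layer, where it is a fixed shift of the logits. We solve difference-of-means steering at every layer of a deep, nonlinear, pre-norm residual network in the infinite-width kernel regime. The network is fitted to an arbitrary language with token interactions of bounded order, and the contrastive prompts are arbitrary. For long contexts, the steered logits are an explicit average over a random partition that records which tokens have merged by the steered layer. For concepts that are relations between tokens, this gives three results. The bump and cross-entropy laws persist at all depths. The context-dependent effect of the concept can be steered only at intermediate layers, and in the basic case it follows an exact parabolic law. Finally, strengths computed from the architecture alone reproduce the effect of the concept in every context. For a concept of order $a$ in a language of order $k$, exactly $k-a+1$ steered layers are needed, for almost every choice of block scales.

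## 1 Introduction

To steer a language model, one averages its hidden states over prompts that show a concept and over prompts that do not. The difference $\mathbf v$ of the two means is then added to the residual stream (Turner et al., 2023; Rimsky et al., 2024):
$$\mathbf h\leftarrow\mathbf h+\alpha\mathbf v .$$
The user must choose a layer and a strength $\alpha$.

Taimeskhanov et al. (2026) analyzed the strength when $\mathbf h$ feeds a linear decoder. Steering then multiplies the probability of each token $z$ by $e^{\alpha M(z)}$, up to normalization, where the log-odds $M(z)$ do not depend on the prompt. Token probabilities trace bumps, and cross-entropy grows quadratically near $\alpha=0$.

Their experiments also steer earlier layers, and reveal three facts outside this model. Bumps occur at all depths. The dominating tokens match the extreme log-odds at the last layer, but generally not before it. Early layers behave erratically. These facts are hard to analyze because a steered state is not the state of any context, so a perfect fit to the data does not determine what later layers do with it. We ask:

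> **What does a difference of means do when nonlinear layers follow it, and at which layers and strengths should it be added?**

**Contributions.** (1) We give a closed form for the steered logits at any layer, for arbitrary prompts (Theorem 3.2). (2) For relational concepts, we determine how the effect of $\alpha$ depends on depth (Theorems 3.3 and 3.5). (3) We construct data-independent strengths that steer such concepts exactly, using the smallest possible number of layers (Theorem 4.1). Our network has skip connections, normalization and gated feed-forward blocks. Its hidden layers do not learn features, and attention enters only as an initial pooling.

**Related work.** The closest work is Taimeskhanov et al. (2026), whose result for deep networks concerns the limit $|\alpha|\to\infty$. Taimeskhanov and Garreau (2026) study text sampled from a steered one-layer transformer. They suggest, as an ansatz, that the growth of $\|\mathbf v\|$ with depth explains the success of middle layers. Park et al. (2024, 2026) treat the softmax layer, and Bigelow et al. (2025) assume a linearly represented belief. Wang et al. (2026) choose directions at intermediate layers through a local quadratic approximation. On the empirical side, Billa (2026) gives layerwise diagnostics, and Arora et al. (2026) find steering effects confined to a window of layers. Shih et al. (2026) add a vector and later subtract it as a diagnostic. To our knowledge, the response of a deep nonlinear network to intermediate steering has not previously been computed from its training data.

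Several of our tools are known. Compositional kernels are due to Daniely et al. (2016), and Liang and Tran-Bach (2022) relate them to branching processes. Faà di Bruno's formula is a standard way to describe the genealogy of such processes (see Johnston, 2019). The eigenvalue estimate in Lemma A.4 is of the kind found in Ghorbani et al. (2021).

## 2 Theoretical Framework

### 2.1 Data and Concepts

**Setting.** The vocabulary is $[V]$ with $V\ge3$. A context is any $c\in[V]^T$, and its next-token probabilities are $p(z\mid c)>0$. Let $f(c)\in\mathbb R^V$ be the vector $\log p(\cdot\mid c)$ minus the mean of its entries. Expectations over contexts use the uniform law.

For $S\subset[T]$, let $\mathcal H_S$ be the space of functions of $c_S$ whose average over any one coordinate in $S$ is zero. These spaces are orthogonal, and $f$ has a unique Hoeffding decomposition $f=\sum_Sf_S$ with entries of $f_S$ in $\mathcal H_S$. Put $\|f\|_*:=\sum_S\|f_S\|_\infty$.

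**Assumption 1 (Language of order $k$).** $f_S=0$ whenever $|S|>k$.

This covers every positive $(k+1)$-gram model, with $\|f\|_*$ independent of $T$. It also covers log-linear models with long-range interactions. Contexts may mix concepts freely.

**Concepts.** Let $P$ and $N$ be the laws of the positive and negative prompts, for instance uniform laws on two finite sets. Put $\mu:=P-N$. For a signed measure $\nu$ on contexts, $\nu_B$ is its marginal on the positions $B$, and $\langle\nu,\psi\rangle:=\int\psi\,d\nu$. Theorem 3.2 allows any $P$ and $N$. The later results concern the following class.

**Definition 2.1 (Concept of order $a$).** Let $A\subset[T]$ have size $a$, with $2\le a\le k$. The pair $(P,N)$ is a concept of order $a$ on $A$ if:

- $P$ and $N$ have the same marginal on each proper subset of $A$;
- under both laws, $c_{A^\complement}$ is uniform and independent of $c_A$.

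For example, let $P_A$ be any law on true (subject, attribute) pairs, and let $N_A$ be the product of its marginals. This is a concept of order two.

**Definition 2.2 (Contextual log-odds).** The effect of the concept in context $c$ is
$$M(c):=\int f(u_A,c_{A^\complement})\,\mu(du)=\sum_{j=0}^{k-a}M_j(c),\qquad M_j(c):=\sum_{S\supset A,\ |S|=a+j}\big\langle\mu_A\otimes(\delta_c)_{S\setminus A},f_S\big\rangle .$$

Terms with $S\not\supset A$ vanish because $\mu_{A\cap S}=0$. The constant term $M_0=\langle\mu,f\rangle$ is the centered log-odds vector of Taimeskhanov et al. (2026). It lists the tokens that the concept favors on average. The term $M_j$ describes how the concept interacts with $j$ other tokens of the prompt. The $M_j$ are orthogonal, and we write $\mathcal E_j:=\mathbb E_c\|M_j(c)\|_2^2$.

**Ideal steering** gives the logits $f(c)+\alpha M(c)$. By the Gibbs variational principle, the resulting law maximizes the expected contextual log-odds for its Kullback–Leibler divergence from $p(\cdot\mid c)$, for each $\alpha\ge0$. Ideal steering also gives counterfactuals. Suppose $f$ depends on $c_A$ only through a binary property that holds under $P$ and fails under $N$. Then $\alpha=1$ turns the prediction for a prompt without the property into the prediction for the same prompt with it.

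### 2.2 Model and Activation Steering

Let $e(z,z'):=(V\mathbb 1_{z=z'}-1)/(V-1)$. Choose embeddings in $\mathbb R^d$ with $\langle\mathbf E_t(z),\mathbf E_{t'}(z')\rangle=\mathbb 1_{t=t'}e(z,z')$, that is, one regular simplex per position. Write $\hat{\mathbf h}:=\mathbf h/\|\mathbf h\|$.

**Definition 2.3 (Gated residual network).** Fix a depth $L\ge k$ and block scales $s_0,\dots,s_{L-1}>0$. Set
$$\mathbf h^{(0)}(c):=\frac1{\sqrt T}\sum_{t}\mathbf E_t(c_t),\qquad \mathbf h^{(\ell+1)}:=\mathbf h^{(\ell)}+\frac{\sqrt{s_\ell}}{d}\,\mathbf W^{\rm out}_\ell\Big[\varphi\big(\mathbf W^{\rm gate}_\ell\hat{\mathbf h}^{(\ell)}\big)\odot\mathbf W^{\rm in}_\ell\hat{\mathbf h}^{(\ell)}\Big].$$
The hidden matrices are $d\times d$, with independent standard Gaussian entries. The logits are $\mathbf W\hat{\mathbf h}^{(L)}+\mathbf b$.

The gate $\varphi$ is Lipschitz and has unit Gaussian $L^2$ norm. Its Hermite coefficients of degrees one and two are nonzero. After scaling, this includes the ReGLU, GeGLU and SwiGLU blocks of Shazeer (2020).

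**Assumption 2 (Perfect training).** The readout $(\mathbf W,\mathbf b)$ has minimal Frobenius norm among those that output $p(\cdot\mid c)$ for every $c$ in the training set $\mathcal D$. This set contains $T^{2k+3}$ independent uniform samples.

This is the readout that gradient descent on the cross-entropy finds. Sampling all weights from a Gibbs law gives the same steered logits (Appendix A.6). Our results hold on one event of probability at least $1-1/T$ over the sample. That event does not depend on the prompt or the steering, and it is certain when $\mathcal D=[V]^T$.

**Difference of means.** The steering vector at layer $\ell\in\{0,\dots,L\}$ is $\mathbf v_\ell:=\langle\mu,\mathbf h^{(\ell)}\rangle$, computed without steering. Let $f_{\ell,\alpha}(c)$ denote the logits obtained by adding $\alpha\mathbf v_\ell$ to $\mathbf h^{(\ell)}(c)$. All logits, norms and cosines below are limits in probability as $d\to\infty$. Their existence is part of our proofs.

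**Kernel maps.** For standard Gaussians $\xi,\xi'$ with correlation $t$, let
$$\kappa(t):=t\,\mathbb E[\varphi(\xi)\varphi(\xi')]=\sum_{n\ge1}\kappa_nt^n .$$
By Mehler's formula, $\kappa_{n+1}$ is the square of the $n$-th normalized Hermite coefficient of $\varphi$. Hence $\kappa$ is a probability generating function with $\kappa_2,\kappa_3>0$. Define
$$Q_\ell:=1+\sum_{i<\ell}s_i,\qquad g_\ell(t):=\frac{Q_\ell t+s_\ell\kappa(t)}{Q_{\ell+1}},$$
$$F_\ell:=g_{\ell-1}\circ\dots\circ g_0,\qquad G_\ell:=g_{L-1}\circ\dots\circ g_\ell,\qquad H:=G_\ell\circ F_\ell=F_L .$$
Empty compositions are the identity. The coefficients of $F_\ell$ are positive in degrees $1,\dots,2^\ell$. In particular, $H^{(j)}(0)>0$ for $1\le j\le k$.

## 3 Main Results

The proofs are in Appendix A.

### 3.1 Influence of $\alpha$ on the Logits at Any Layer

Start with one individual at layer $L$. Each individual at layer $i+1$ independently has children at layer $i$, whose number has generating function $g_i$.

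**Definition 3.1 (Merging partition).** Let $1\le|S|\le k$. Condition on having $|S|$ individuals at layer $0$, and label them by $S$ uniformly at random. The partition $\Pi_\ell(S)$ groups the labels by their ancestor at layer $\ell$. Explicitly,
$$\mathbb P\big(\Pi_\ell(S)=\Pi\big)=\frac{G_\ell^{(|\Pi|)}(0)\prod_{B\in\Pi}F_\ell^{(|B|)}(0)}{H^{(|S|)}(0)} .\tag{1}$$

The partition coarsens from singletons at $\ell=0$ to one block at $\ell=L$. Its law depends only on the architecture.

Steering also multiplies the norm of the state at layer $\ell$ by some factor $r$. To account for this, put $R_i:=Q_i+(r^2-1)Q_\ell$. Define $G_{\ell,r}$ like $G_\ell$, with each $g_i$ replaced by
$$t\mapsto\frac{\sqrt{R_iQ_i}\,t+s_i\kappa(t)}{\sqrt{(R_i+s_i)(Q_i+s_i)}} .\tag{2}$$
Set $\gamma_j(r):=r^{-j}G_{\ell,r}^{(j)}(0)/G_\ell^{(j)}(0)$ whenever the denominator is positive. Note that $\gamma_j(1)=1$.

**Theorem 3.2 (Steering at any layer).** *Suppose Assumptions 1 and 2 hold, and fix $\Lambda\ge1$. For every layer $\ell$, context $c$, pair $(P,N)$ and strength $\alpha$ with $1+2|\alpha|\le\Lambda r$,*
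$$f_{\ell,\alpha}(c)=f_\varnothing+\sum_{S\ne\varnothing}\mathbb E\Big[\gamma_{|\Pi_\ell(S)|}(r)\,\Big\langle\bigotimes_{B\in\Pi_\ell(S)}(\delta_c+\alpha\mu)_B,\ f_S\Big\rangle\Big]+O\Big(\frac{\|f\|_*}{T}\Big).$$
*The constant depends only on $k$, $V$, $\Lambda$ and $\min_{1\le j\le k}H^{(j)}(0)$.*

Thus **steering acts separately on each group of tokens that has already merged**. A group keeps the tokens of the prompt with weight $1$. It takes those of a positive prompt with weight $\alpha$, and those of a negative prompt with weight $-\alpha$. The theorem also covers $|\alpha|\to\infty$ when $\|\mathbf v_\ell\|$ is bounded below, since $r$ then grows linearly.

At the last layer there is one block, and for $r=1$ the formula is $f(c)+\alpha\langle\mu,f\rangle$. This recovers the formula of Taimeskhanov et al. (2026).

Earlier layers have several blocks and produce higher powers of $\alpha$, so **the bump law can fail**. For example, let $f(c)=\psi(c_1)\psi(c_2)\mathbf u$, with $\psi$ and $\mathbf u\neq0$ centered. Let $P$ and $N$ be uniform outside the first two positions, independently of them, with $\langle\mu_1,\psi\rangle=\langle\mu_2,\psi\rangle=1$. At layer $0$, $r\to1$ as $T\to\infty$. On a prompt with $\psi(c_1)=\psi(c_2)=0$, the logits tend to $\alpha^2\mathbf u$. The probability of the top token therefore dips at $\alpha=0$.

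### 3.2 Influence of Depth on the Steered Concept

For a concept of order $a$, define the *transmission coefficients*
$$w_{\ell,j}:=\mathbb P\big(A\in\Pi_\ell(S)\big)=\frac{F_\ell^{(a)}(0)\,(G_\ell'\circ F_\ell)^{(j)}(0)}{H^{(a+j)}(0)},\qquad S\supset A,\quad|S|=a+j.\tag{3}$$
The second equality follows from (1) and Faà di Bruno's formula.

**Theorem 3.3 (Layers filter the concept).** *Suppose Assumptions 1 and 2 hold, and let $(P,N)$ be a concept of order $a$. Add $\alpha_\ell\mathbf v_\ell$ at each layer $\ell$. For $T$ large enough, the logits equal*
$$f(c)+\sum_{j=0}^{k-a}\Big(\sum_{\ell=0}^L\alpha_\ell w_{\ell,j}\Big)M_j(c)+O\Big(\frac{\|f\|_*}T\Big).$$
*The constant and the threshold on $T$ depend only on $k$, $V$, the gate, the scales and a bound on the $|\alpha_\ell|$. Moreover:*

- ***(first layer)** $w_{0,j}=0$ for all $j$;*
- ***(last layer)** $w_{L,0}=1$, and $w_{L,j}=0$ for $j\ge1$;*
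- ***(intermediate layers)** $w_{\ell,j}>0$ for all $j$ if $\log_2a\le\ell<L$.*

The reason to steer in the middle is contained in (3). **The concept must already have formed, and it must not yet have merged with its context.**

For a single layer, put $M^\ell(c):=\sum_jw_{\ell,j}M_j(c)$. The leading term in Theorem 3.3 gives the law $p_\alpha(z\mid c)\propto p(z\mid c)\exp(\alpha M^\ell(c)_z)$.

**Corollary 3.4 (Strength laws at every depth).** *If the entries of $M^\ell(c)$ are not all equal, then $p_\alpha$ has the following properties.*

- ***(bumps)** A token whose entry is not extreme has a single peak in $\alpha$. The peaks are ordered like the entries.*
- ***(concept probability)** If the entries on a nonempty proper set of tokens exceed all others, the probability of that set increases strictly from $0$ to $1$.*
- ***(cross-entropy)** The cross-entropy in context $c$ increases by $\frac12\alpha^2\operatorname{Var}_{z\sim p(\cdot\mid c)}\big(M^\ell(c)_z\big)+o(\alpha^2)$ as $\alpha\to0$.*

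The curves keep their shape at every layer. The winning tokens, however, are selected by $M^\ell(c)$, which reduces to the log-odds $M_0$ at $\ell=L$. This agrees with the first two observations recalled in the introduction.

### 3.3 Influence of the Layer on the Best Strength

We now solve the basic case $a=2$, $k=3$: a relation between two tokens that may interact with any third token. Write $\theta_\ell:=w_{\ell,0}$ for the probability that a pair has merged by layer $\ell$. Put
$$\eta:=\frac{H''(0)^2}{H'(0)H'''(0)} .$$

**Theorem 3.5 (Parabolic law).** *Let $a=2$ and $k=3$.*

- ***(depth profile)** We have $0=\theta_0<\theta_1<\dots<\theta_L=1$, and*
$$M^\ell=\theta_\ell\,M_0+\eta\,\theta_\ell(1-\theta_\ell)\,M_1 .$$
- ***(deep limit)** If $s_i=\bar s/L$, $L\to\infty$ and $\ell/L\to u$, then*
$$\theta_\ell\to\frac{1-(1+\bar su)^{\kappa_1-1}}{1-(1+\bar s)^{\kappa_1-1}} .$$
- ***(unavoidable distortion)** If $s_i/Q_i\le\kappa_3/\kappa_2^2$ for all $i$, then $\eta\le2/3$. If also $M\ne0$, then for every layer and every strength,*
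$$\mathbb E_c\big\|\alpha M^\ell(c)-M(c)\big\|_2^2\ge\frac{\mathcal E_0\mathcal E_1}{9(\mathcal E_0+\mathcal E_1)} .$$

The contextual effect is strongest **at the layer where $\theta_\ell$ is closest to $1/2$**. For ReGLU, $\kappa_1=1/\pi$ and $\kappa_3/\kappa_2^2=2/\pi$. With $\bar s=1$, this layer lies at about $36\%$ of the depth.

Under the condition on the scales, delivering $M_1$ in full requires
$$\alpha=\frac1{\eta\theta_\ell(1-\theta_\ell)}\ge6 .$$
At that strength, $M_0$ is delivered at least $3/2$ times too strongly. A single layer therefore **promotes the average vocabulary of the concept more than its meaning in context**, whatever the strength. The next section removes this imbalance.

## 4 Steering Several Layers

By Theorem 3.3, the strengths $\alpha\beta_\ell$ give ideal steering for every language of order $k$ exactly when
$$\sum_\ell\beta_\ell\,w_{\ell,j}=1,\qquad j=0,\dots,k-a.\tag{4}$$

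**Theorem 4.1 (Exact steering takes $k-a+1$ layers).** *Fix $2\le a\le k\le L$ and the gate. For Lebesgue-almost every choice of scales, the following hold.*

- ***(sufficiency)** On any set of $k-a+1$ layers with $\ell\ge\log_2a$, system (4) has a unique solution $\beta$. Under Assumptions 1 and 2, the strengths $\alpha\beta_\ell$ give the logits*
$$f(c)+\alpha M(c)+O(\|f\|_*/T)$$
*for every concept of order $a$ and every context, uniformly over bounded $\alpha$.*
- ***(necessity)** There is $\varepsilon>0$ such that, for every language of order $k$, every concept of order $a$ and every $\beta$ supported on at most $k-a$ layers,*
$$\mathbb E_c\Big\|\sum_\ell\beta_\ell M^\ell(c)-M(c)\Big\|_2^2\ge\varepsilon\min_{j}\mathcal E_j .$$

The strengths $\beta_\ell$ depend only on $a$, $k$ and the architecture. Computing them needs no search and no access to the data or the prompt. The lower bound holds even for strengths tuned to the data.

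For $a=2$ and $k=3$, the solution is explicit and valid for all scales. Take any $0<\ell<L$ and set
$$\beta_\ell=\frac1{\eta\theta_\ell(1-\theta_\ell)},\qquad\beta_L=1-\frac1{\eta(1-\theta_\ell)} .$$
When $\eta\le2/3$, we have $\beta_L\le-1/2$. The rule is to **steer toward the concept in the middle and against it at the end**.

**Remark 4.2 (Finitely many prompts).** Replacing $P$ and $N$ by $q$ independent samples from each adds an error of order $\|f\|_*/\sqrt q$, in probability, to Theorem 3.3 and to the sufficiency part of Theorem 4.1. The number of prompts need not grow with $T$.

## 5 Conclusion

In a wide residual network, steering is governed by the order in which tokens merge across depth. This determines the response to $\alpha$ at every layer. For relational concepts, it identifies the useful layers and gives exact steering with a minimal number of them.

We have not treated learned attention, feature learning or whole generations, and we report no experiments. Two predictions can be tested on language models: the parabolic depth profile of contextual effects, and the benefit of a negative strength at the last layer.

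## A Proofs and Additional Results

### A.1 Technical Lemmas

Write
$$\rho_u(x)=\rho(u,x):=\frac1T\sum_te(u_t,x_t)=\langle\mathbf h^{(0)}(u),\mathbf h^{(0)}(x)\rangle .$$
Norms $\|\cdot\|_p$ of functions refer to uniform $x$. Call a power series *admissible* if its constant term is zero and its coefficients are nonnegative with sum at most one. Compositions of admissible series are admissible. The map (2) is admissible by Cauchy–Schwarz.

**Lemma A.1 (Wide limit).** *Suppose finitely many states enter block $i$ and are independent of its weights. Suppose their Gram matrix converges in probability to $\Gamma$, with positive diagonal. Then the Gram matrix after the block converges in probability to the matrix with entries*
$$\Gamma_{mn}+s_i\,\kappa\big(\Gamma_{mn}/\sqrt{\Gamma_{mm}\Gamma_{nn}}\big).$$

*Proof.* Let $\mathbf y_m$ be the bracket in Definition 2.3 for state $m$. Given the states, $\langle\mathbf y_m,\mathbf y_n\rangle/d$ has mean $\kappa(\langle\hat{\mathbf h}_m,\hat{\mathbf h}_n\rangle)$ and variance $O(1/d)$.

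Now also condition on the $\mathbf y_m$. The inner product of $\mathbf W_i^{\rm out}\mathbf y_m/d$ and $\mathbf W_i^{\rm out}\mathbf y_n/d$ has mean $\langle\mathbf y_m,\mathbf y_n\rangle/d$. The inner product of either vector with an incoming state has mean zero. Both conditional variances are $O(1/d)$ in probability. Chebyshev's inequality and the continuity of $\kappa$ conclude. ∎

Steering adds a linear combination of unsteered states. We can therefore apply the lemma block by block to the $V^T$ unsteered states together with the steered one.

Unsteered states at layer $i$ have squared norm $Q_i$ and cosines $F_i(\rho)$. A steered state of squared norm $R_i>0$ leaves block $i$ with squared norm $R_i+s_i$. Its cosines with the unsteered states are transformed by (2).

**Lemma A.2 (Moments).** *Let $\psi\in\mathcal H_S$, and let $u_1,\dots,u_n$ be contexts. Then $\mathbb E[\psi\rho_{u_1}\cdots\rho_{u_n}]$ is zero if $n<|S|$. If $n=|S|$, it equals*
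$$((V-1)T)^{-n}\sum_{\pi:S\to[n]\text{ bijective}}\psi\big((u_{\pi(t),t})_{t\in S}\big).$$
*If $n>|S|$, its absolute value is at most $C_n\|\psi\|_\infty T^{-|S|-\lceil(n-|S|)/2\rceil}$.*

*Proof.* Expand the product as $T^{-n}\sum_{t_1,\dots,t_n}\prod_ie(u_{i,t_i},x_{t_i})$. A tuple contributes zero if it misses a position of $S$. It also contributes zero if it uses a position outside $S$ exactly once.

The remaining tuples use at most $\lfloor(n-|S|)/2\rfloor$ positions outside $S$. There are at most $C_nT^{\lfloor(n-|S|)/2\rfloor}$ of them, and $|e|\le1$. This proves the first and third claims.

For $n=|S|$, the remaining tuples enumerate $S$. In each coordinate, use $\mathbb E_{z'}[e(z,z')\phi(z')]=\phi(z)/(V-1)$, which holds for centered $\phi$. ∎

Taking $S=\varnothing$ gives $\|\rho_u\|_p=O(T^{-1/2})$ for every finite $p$, uniformly in $u$.

An *expansion* of a function $Y$ on contexts is a representation
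$$Y=\sum_{n=1}^{2k+1}\int\rho_{u_1}\cdots\rho_{u_n}\,m_n(du_1,\dots,du_n)+\mathcal R .$$
Here the signed measures $m_n$ have total variation $O(1)$, and $\|\mathcal R\|_p=O(T^{-k-1})$ for every finite $p$. Its *symbol* is the family of linear forms on $\mathcal H_B$, for $1\le|B|\le k$, given by
$$\langle\sigma_B,\psi\rangle:=\sum_{\pi:B\to[|B|]\text{ bijective}}\int\psi\big((u_{\pi(t),t})_{t\in B}\big)\,dm_{|B|}.$$
Tensor products of these forms are defined, since $\mathcal H_{B\sqcup B'}=\mathcal H_B\otimes\mathcal H_{B'}$. Expansions and symbols are preserved by linear combinations whose coefficients have bounded absolute sum.

**Lemma A.3 (Calculus of symbols).** *Let $Y$ have an expansion with symbol $\sigma$.*

1. *If $|Y|\le1$ and $g$ is admissible, then $g(Y)$ has an expansion, with constants independent of $g$. Its symbol on $B$ is*
$$\sum_{\Pi\text{ partition of }B}g^{(|\Pi|)}(0)\bigotimes_{B'\in\Pi}\sigma_{B'}.$$
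*In particular, $g(\rho_u)$ has symbol $g^{(|B|)}(0)(\delta_u)_B$.*
2. *We have $\mathbb EY=O(1/T)$. For $\psi\in\mathcal H_S$ with $1\le|S|\le k$,*
$$\mathbb E[\psi Y]=((V-1)T)^{-|S|}\big(\langle\sigma_S,\psi\rangle+O(\|\psi\|_\infty/T)\big).$$

*Proof.* By the Minkowski and Hölder inequalities, the $n$-th term of the expansion has $L^p$ norm $O(T^{-n/2})$. Hence $\|Y\|_p=O(T^{-1/2})$. The terms of $g(Y)$ of degree at least $2k+2$ have sum bounded by $|Y|^{2k+2}$, so they go into the remainder.

Multiply out $Y^j$ for $j\le2k+1$. Products that contain $\mathcal R$, or have total degree at least $2k+2$, also go into the remainder. The others are integrals against $m_{n_1}\otimes\dots\otimes m_{n_j}$.

A bijection $B\to[n_1+\dots+n_j]$ amounts to an ordered partition of $B$ with these block sizes, together with an ordering of each block. Each unordered partition into $j$ blocks has $j!$ orderings, and $j!\,[t^j]g=g^{(j)}(0)$. This gives the formula. The special case follows because the symbol of $\rho_u$ is $(\delta_u)_B$ on singletons and zero otherwise.

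For part 2, apply Lemma A.2 to each term of the expansion, and use $\|\mathcal R\|_1=O(T^{-k-1})$. ∎

**Lemma A.4 (From symbols to logits).** *The following holds on an event of probability at least $1-1/T$ that does not depend on the steering. Let $Y(x)$ be the cosine between a steered final state and $\mathbf h^{(L)}(x)$. If $Y$ has an expansion with symbol $\sigma$, the steered logits are*
$$f_\varnothing+\sum_{S\ne\varnothing}\frac{\langle\sigma_S,f_S\rangle}{H^{(|S|)}(0)}+O(\|f\|_*/T).$$

*Proof.* **The limit predictor.** Centering the logits does not increase the norm of the readout. The trained readout is therefore the minimum-norm interpolant of $f$ on $\mathcal D$, with features $(1,\hat{\mathbf h}^{(L)})$. Their Gram matrix converges to $K:=1+H(\rho)$.

This matrix is positive definite. Indeed, every entrywise power $\rho^n$ is positive semidefinite. It tends to the identity as $n\to\infty$, because $V\ge3$ gives $|\rho|<1$ off the diagonal. Finally, $\varphi$ is Lipschitz and not affine, so it is not a polynomial, and $H$ has infinitely many positive coefficients.

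Realize the limiting Gram matrix by vectors $\Phi(x)$, together with a vector $\Phi_*$ for the steered state. All have squared norm $2$, and $\langle\Phi(x),\Phi_*\rangle=1+Y(x)$. By continuity of matrix inversion, the steered logits converge to $\Theta_{\mathcal D}\Phi_*$, where $\Theta_{\mathcal D}$ is the minimum-norm interpolant for the features $\Phi$.

**Eigenvalues.** Let kernels act by averaging over their second argument. Each power of $e$ is a linear combination of $1$ and $e$, so it acts as a scalar on constants and as a scalar on centered functions. Hence each $\rho^n$ acts on $\mathcal H_S$ as a scalar, which is nonnegative.

Let $\lambda_S$ be the eigenvalue of $K$ on $\mathcal H_S$. Lemma A.2 with $n=|S|$ gives a lower bound, and Lemma A.3 gives an upper bound:
$$H^{(|S|)}(0)\le((V-1)T)^{|S|}\lambda_S\le H^{(|S|)}(0)+O(1/T),\qquad1\le|S|\le k.\tag{5}$$
Likewise, $1\le\lambda_\varnothing\le1+O(1/T)$.

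**Training on all contexts.** Put $\Psi:=\sum_Sf_S/\lambda_S$ and $\Theta:=\mathbb E[\Psi(x)\Phi(x)^\top]$. Then $\Theta\Phi(c)=f(c)$ for all $c$, and
$$\Theta\Phi_*=\frac{1+\mathbb EY}{\lambda_\varnothing}f_\varnothing+\sum_{S\neq\varnothing}\frac{\mathbb E[f_SY]}{\lambda_S}.$$
By Lemma A.3 and (5), this has the claimed form.

**Training on a sample.** The rows of $\Theta_{\mathcal D}$ are the orthogonal projections of those of $\Theta$ onto the span of $\{\Phi(x):x\in\mathcal D\}$. We use Maurey's sampling argument. The empirical mean of $\Psi(x)\Phi(x)^\top$ over the $T^{2k+3}$ samples has rows in this span. By (5), $\|\Psi\|_\infty=O(T^k\|f\|_*)$. Therefore
$$\mathbb E\|\Theta-\Theta_{\mathcal D}\|_F^2\le\frac{2\,\mathbb E\|\Psi(x)\|_2^2}{T^{2k+3}}=O\big(\|f\|_*^2T^{-3}\big).$$
Markov's inequality gives $\|\Theta-\Theta_{\mathcal D}\|_F=O(\|f\|_*/T)$ with probability at least $1-1/T$. This event does not involve $\Phi_*$, whose norm is $\sqrt2$. ∎

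### A.2 Proof of Theorem 3.2

We first check (1). The probability of having $j$ ordered individuals at layer $\ell$, with $n_1,\dots,n_j$ descendants at layer $0$, is $[t^j]G_\ell\prod_i[t^{n_i}]F_\ell$. The labels then form a prescribed ordered partition with probability $\prod_in_i!/|S|!$. Summing over the $j!$ orders and dividing by $[t^{|S|}]H$ gives (1).

Put $\nu:=\delta_c+\alpha\mu$. The steered state at layer $\ell$ is $\langle\nu,\mathbf h^{(\ell)}\rangle$. Its cosine with $\mathbf h^{(\ell)}(x)$ is
$$Y_\ell(x)=\frac1r\int F_\ell(\rho_u(x))\,\nu(du).$$
The measure $\nu/r$ has total variation at most $\Lambda$. So $Y_\ell$ has an expansion with symbol $r^{-1}F_\ell^{(|B|)}(0)\nu_B$. Being a cosine, it satisfies $|Y_\ell|\le1$.

By Lemma A.1, the final cosine is $G_{\ell,r}(Y_\ell)$. By Lemma A.3, its symbol on $S$ is
$$\sum_{\Pi}r^{-|\Pi|}G_{\ell,r}^{(|\Pi|)}(0)\prod_{B\in\Pi}F_\ell^{(|B|)}(0)\bigotimes_{B\in\Pi}\nu_B .$$
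The series $G_{\ell,r}$ and $G_\ell$ have positive coefficients in the same degrees, because this holds for each map composing them. Lemma A.4 and (1) now give the theorem. We composed only twice, with $F_\ell$ and with $G_{\ell,r}$, so the constant has the stated dependence. ∎

### A.3 Proofs of Theorem 3.3 and Corollary 3.4

**The norms barely change.** By Definition 2.1, the density $\psi_\mu$ of $\mu$ with respect to the uniform law lies in $\mathcal H_A$, and $\|\psi_\mu\|_\infty\le V^a$. By orthogonality, $\mu_B$ vanishes on $\mathcal H_B$ unless $B=A$. Lemma A.3 gives
$$\|\mathbf v_\ell\|^2=Q_\ell\int\mathbb E[\psi_\mu F_\ell(\rho_u)]\,\mu(du)=O(T^{-a}).$$
Since $a\ge2$, the steered state at layer $i$ has norm $\sqrt{Q_i}+O(1/T)$, both before and after the addition.

Its cosine $Y$ with the unsteered states thus evolves by two operations. Steering maps $Y$ to $Y+\alpha_i\int F_i(\rho_u)\mu(du)$, and block $i$ maps $Y$ to $g_i(Y)$. In both, the true coefficients differ from those displayed by $O(1/T)$. Every such $Y$ has an expansion by Lemma A.3. Its symbols are polynomials in these coefficients, so ignoring the differences costs $O(1/T)$.

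**Tracking the symbol.** We claim that, up to this error, the symbol at layer $i$ is
$$\sigma_B=F_i^{(|B|)}(0)(\delta_c)_B+\mathbb 1_{A\subset B}\,Z^{(|B|-a)}(0)\ \mu_A\otimes(\delta_c)_{B\setminus A}\tag{6}$$
for a power series $Z$. Initially $Y=\rho_c$, so (6) holds with $Z=0$. Steering at layer $i$ changes only $\sigma_A$, and it adds the constant $\alpha_iF_i^{(a)}(0)$ to $Z$.

For block $i$, insert (6) into Lemma A.3. At most one block of a partition contains $A$, so the second term of (6) is used at most once. By Faà di Bruno's formula, the terms that do not use it sum to $F_{i+1}^{(|B|)}(0)(\delta_c)_B$.

Suppose it is used on the block $A\cup E$, with $E\subset B\setminus A$. Summing over partitions of the other positions gives the coefficient
$$Z^{(|E|)}(0)\,(g_i'\circ F_i)^{(|B|-a-|E|)}(0).$$
By Leibniz's rule, the sum over $E$ is $\big(Z\cdot(g_i'\circ F_i)\big)^{(|B|-a)}(0)$. So the block preserves (6) and multiplies $Z$ by $g_i'\circ F_i$.

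At the output,
$$Z=\sum_\ell\alpha_\ell F_\ell^{(a)}(0)D_\ell,\qquad D_\ell:=\prod_{i=\ell}^{L-1}(g_i'\circ F_i)=G_\ell'\circ F_\ell .$$
Lemma A.4 and (3) give the formula for the logits.

**The three cases.** The first two follow from $F_0(t)=t$, $F_L=H$ and $D_L=1$. For the third, $2^\ell\ge a$ gives $F_\ell^{(a)}(0)>0$. If $\ell<L$, then $D_\ell$ has the factor $g_{L-1}'\circ F_{L-1}$, whose coefficients are positive up to degree $2^{L-1}\ge k$. Its other factors have nonnegative coefficients and positive constant terms. ∎

**Proof of Corollary 3.4.** We apply the argument of Taimeskhanov et al. (2026) to $\mathbf m:=M^\ell(c)$. We have $\partial_\alpha\log p_\alpha(z\mid c)=\mathbf m_z-\mathbb E_{p_\alpha}\mathbf m$. The last mean has derivative $\operatorname{Var}_{p_\alpha}(\mathbf m)>0$ and runs from $\min\mathbf m$ to $\max\mathbf m$. This proves the first claim.

For the second, shift $\mathbf m$ so that it is positive on the set and negative elsewhere. The odds of the set are then an increasing sum of exponentials divided by a decreasing one, and they run from $0$ to $\infty$.

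For the third, expand $\log\mathbb E_pe^{\alpha\mathbf m}-\alpha\mathbb E_p\mathbf m$ at $\alpha=0$. ∎

### A.4 Proof of Theorem 3.5

All derivatives are taken at $0$.

**Depth profile.** The chain rule gives $H'=G_\ell'F_\ell'$ and $H''=G_\ell'F_\ell''+G_\ell''(F_\ell')^2$. By (3),
$$\theta_\ell=\frac{G_\ell'F_\ell''}{H''},\qquad1-\theta_\ell=\frac{G_\ell''(F_\ell')^2}{H''},\qquad w_{\ell,1}=\frac{F_\ell''G_\ell''F_\ell'}{H'''}=\eta\,\theta_\ell(1-\theta_\ell).$$
Also $\theta_\ell=(F_\ell''/F_\ell')/(H''/H')$. This is strictly increasing in $\ell$, because
$$\frac{F_{i+1}''}{F_{i+1}'}-\frac{F_i''}{F_i'}=\frac{g_i''}{g_i'}F_i'>0.\tag{7}$$

**Deep limit.** We have $g_i'=1-(1-\kappa_1)s_i/Q_{i+1}$ and $g_i''=2\kappa_2s_i/Q_{i+1}$. For $s_i=\bar s/L$, the right side of (7) is therefore
$$\frac{2\kappa_2}{1-\kappa_1}(F_i'-F_{i+1}')\big(1+O(1/L)\big).$$
Moreover, $F_\ell'=\prod_{i<\ell}g_i'=Q_\ell^{\kappa_1-1}(1+O(1/L))$. Summing over $i<\ell$ gives the limit.

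**Distortion.** The Schwarzian derivative $\mathcal Sg:=g'''/g'-\frac32(g''/g')^2$ satisfies $\mathcal S(g\circ F)=(F')^2\mathcal Sg+\mathcal SF$ at the common fixed point $0$. The inequality $\mathcal Sg_i\ge0$ is equivalent to $\kappa_3(Q_i+s_i\kappa_1)\ge s_i\kappa_2^2$, which follows from the hypothesis. Hence $\mathcal SH\ge0$, that is, $\eta\le2/3$.

Put $y:=\eta(1-\theta_\ell)\in[0,2/3]$. By orthogonality, the mean squared error is $(\alpha\theta_\ell-1)^2\mathcal E_0+(\alpha\theta_\ell y-1)^2\mathcal E_1$. Minimizing over the real number $\alpha\theta_\ell$ bounds it below by
$$\frac{(1-y)^2\mathcal E_0\mathcal E_1}{\mathcal E_0+y^2\mathcal E_1}\ge\frac{\mathcal E_0\mathcal E_1}{9(\mathcal E_0+\mathcal E_1)}$$
when $\mathcal E_0>0$. When $\mathcal E_0=0$, the claim is trivial. ∎

### A.5 Proof of Theorem 4.1

Put $J:=k-a$ and $\omega_i:=g_i'(0)$. Then
$$g_i(t)=\omega_it+(1-\omega_i)\chi(t),\qquad\chi(t):=\frac{\kappa(t)-\kappa_1t}{1-\kappa_1}=\chi_2t^2+\chi_3t^3+\cdots,$$
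with $\chi_2,\chi_3>0$. The map from the scales to $\omega$ is a diffeomorphism from $(0,\infty)^L$ onto $(\kappa_1,1)^L$. It is therefore enough to consider almost every $\omega$. All Taylor coefficients of $F_\ell$, $D_\ell$ and $H$ are polynomials in $\omega$. We treat these maps as formal series, which lets us evaluate them at any real $\omega$.

**Sufficiency.** Fix $\ell_0<\dots<\ell_J$. Up to positive row and column factors, the matrix of (4) is $([t^j]D_{\ell_n})_{0\le j,n\le J}$. We show that its determinant $\Delta$ is a nonzero polynomial, by induction on $J$, for all depths and all choices of layers at once.

For $J=0$, $\Delta=\prod_{i\ge\ell_0}\omega_i$.

Let $J\ge1$. The series $D_{\ell_J}$ is a factor of every $D_{\ell_n}$. Removing it divides $\Delta$ by the nonzero polynomial $D_{\ell_J}(0)^{J+1}$. We may thus assume $\ell_J=L$, so that $D_{\ell_J}=1$. Now set $\omega_{L-1}=0$. Then
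$$g_{L-1}'\circ F_{L-1}(t)=2\chi_2\,\omega_0\cdots\omega_{L-2}\,t+O(t^2).$$
For $n<J$, the series $D_{\ell_n}$ is this factor times the corresponding series of the network of depth $L-1$. Expanding along the row of constant terms gives
$$\Delta\big|_{\omega_{L-1}=0}=\pm(2\chi_2\,\omega_0\cdots\omega_{L-2})^J\,\widetilde\Delta,$$
where $\widetilde\Delta$ is the determinant for $\ell_0,\dots,\ell_{J-1}$ at depth $L-1$. By induction, it is a nonzero polynomial.

There are finitely many sets of layers. Outside a null set, all their systems (4) are therefore invertible, and Theorem 3.3 gives the logits.

**Necessity.** We show that, for almost every $\omega$, system (4) has no solution supported on a given set $\mathcal L$ of at most $J$ layers. This is clear for $J=0$, so let $J\ge1$. Layer $0$ contributes nothing and can be dropped. System (4) reads
$$H^{(a)}(t)\equiv\sum_{\ell\in\mathcal L}\beta_\ell F_\ell^{(a)}(0)\,D_\ell(t)\pmod{t^{J+1}}.\tag{8}$$

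Fix $\omega_1,\dots,\omega_{L-1}\in(\kappa_1,1)$ and let $\omega_0$ vary. For $\omega_0\ne0$, the series $g_0$ is invertible. For $\ell\ge1$, the series $D_\ell\circ g_0^{-1}$ does not depend on $\omega_0$. Define
$$C_j(\omega_0):=[y^j]\,H^{(a)}\big(g_0^{-1}(y)\big).$$
Substituting $t=g_0^{-1}(y)$ in (8) places $(C_0,\dots,C_J)$ in a proper subspace that does not depend on $\omega_0$. We show that this happens for only finitely many $\omega_0$.

At $\omega_0=0$ we have $H=G_1\circ\chi$. The coefficients of $G_1$ are positive up to degree $2^{L-1}$, and every integer $n\ge2$ is a sum of twos and threes. So $H^{(a)}(0)$ and $H^{(a+1)}(0)$ are positive at $\omega_0=0$. In particular, $C_0$ is a nonzero polynomial.

Next put $t=\omega_0\tilde t$ and $y=\omega_0^2\tilde y$. The equation $y=g_0(t)$ becomes
$$\tilde y=\tilde t+(1-\omega_0)\big(\chi_2\tilde t^2+\omega_0\chi_3\tilde t^3+\cdots\big).$$
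Its inverse is $\tilde t=\sum_{j\ge1}\tau_j(\omega_0)\tilde y^j$, with polynomials $\tau_j$. At $\omega_0=0$ it is the inverse of $\tilde t+\chi_2\tilde t^2$, so
$$\tau_j(0)=\frac{(-\chi_2)^{j-1}}j\binom{2j-2}{j-1}\ne0 .$$
For $j\ge1$, it follows that $C_j$ is a Laurent polynomial with
$$C_j(\omega_0)=\omega_0^{1-2j}\Big(\tau_j(0)\,H^{(a+1)}(0)\big|_{\omega_0=0}+O(\omega_0)\Big).$$

Thus $C_1,\dots,C_J$ have poles of distinct orders, and $C_0$ has none. Every nontrivial linear combination of $C_0,\dots,C_J$ is a nonzero Laurent polynomial, and so has finitely many zeros. The set of $\omega$ for which (8) is solvable is semialgebraic, hence measurable. By Fubini's theorem, it is null.

Outside these finitely many null sets, the vectors $(\sum_\ell\beta_\ell w_{\ell,j})_j$, for $\beta$ supported on at most $J$ layers, form a finite union of subspaces that misses $(1,\dots,1)$. Let $\varepsilon>0$ be the squared distance from this point to the union. By orthogonality,
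$$\mathbb E_c\Big\|\sum_\ell\beta_\ell M^\ell(c)-M(c)\Big\|_2^2=\sum_j\Big(\sum_\ell\beta_\ell w_{\ell,j}-1\Big)^2\mathcal E_j\ge\varepsilon\min_j\mathcal E_j .\qquad∎$$

### A.6 Additional Results

Let $\mathrm{CE}$ be the cross-entropy on $\mathcal D$, with any positive weights on the contexts.

**Gradient descent on the readout.** With probability tending to one as $d\to\infty$, the features of the distinct training contexts are linearly independent, by the proof of Lemma A.4. Started from zero, gradient descent stays in the space of readouts whose logits are centered and whose rows lie in the span of these features. On this space, $\mathrm{CE}$ is strictly convex and coercive, with Lipschitz gradient. For a small enough step size, the iterates converge to its minimizer there. That minimizer is the readout of Assumption 2.

**Sampling all weights.** Give the entries of $(\mathbf W,\mathbf b)$ independent $\mathcal N(0,\varsigma^2)$ priors, and give the hidden weights the prior of Definition 2.3. Sample all weights with density proportional to $e^{-\zeta\,\mathrm{CE}}$ relative to this prior. Let $d\to\infty$, then $\zeta\to\infty$, then $\varsigma\to0$. The centered steered logits converge to the limit studied above.

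The argument is that of Hron et al. (2020). By Lemma A.1, the training and steered logits converge jointly, under the prior, to a Gaussian vector. The weight $e^{-\zeta\,\mathrm{CE}}$ is a positive, bounded, continuous function of this vector, so the reweighted laws also converge.

In the limit, the centered steered logits equal the kernel interpolant of the centered training logits plus independent Gaussian noise. The noise has variance at most $2\varsigma^2$ per entry. As $\zeta\to\infty$, the centered training logits concentrate at $f$. The noise vanishes as $\varsigma\to0$.

**Proof of Remark 4.2.** Let $\tilde\mu$ and $\tilde{\mathbf v}_\ell$ be the empirical versions of $\mu$ and $\mathbf v_\ell$. Then $\mathbb E\|\tilde{\mathbf v}_\ell-\mathbf v_\ell\|^2\le2Q_\ell/q$. For each $B$ with $|B|\le k$, we also have $\mathbb E\|\tilde\mu_B-\mu_B\|_{\rm TV}=O(q^{-1/2})$.

For large $T$, with probability $1-O(1/q)$, all steered norms are within a factor of two of their unsteered values. On this event, the recursion of Appendix A.3 is Lipschitz in the norms and in the marginals. So the final symbol on $S$ differs from (6) by
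$$O\Big(\frac1T+\sum_\ell\|\tilde{\mathbf v}_\ell-\mathbf v_\ell\|+\sum_{B\subset S}\|\tilde\mu_B-\mu_B\|_{\rm TV}\Big),$$
uniformly in $c$. Multiply by $\|f_S\|_\infty$ and sum over $S$. Lemma A.4 and Markov's inequality give the claim. ∎
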